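\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\price}{price}

\begin{document}

\begin{titlepage}
\title{Screening with Means-Tested Subsidies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

In the admissions model of Beyhaghi, Camara, Hartline, Johnsen, and Long, a school screens students who have a private skill and a private budget on effort. With two skill levels, adding the same amount to every budget never hurts the school. Aid, however, is often means-tested: it is withdrawn as the recipient's own resources grow. We ask what such aid does to a school that knows the subsidy schedule and redesigns its admissions optimally, but neither pays for the subsidies nor sees who receives them.

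Our main result is that means testing can hurt the school, by a factor governed by the withdrawal rate. Suppose that the subsidy, as a fraction of the budget, is nonincreasing in the budget, and that it is withdrawn at rate at most $t\le 1$. Then the school's optimal utility falls by a factor of at most $1+t$, for every finitely supported joint distribution of skills and budgets. This is tight even for two skill levels that are independent of budgets. For $t>1$ there is no bound that depends only on $t$. For schedules whose withdrawal rate is single-peaked and lies in $[0,1]$, we find the exact worst-case factor over joint distributions; for topping budgets up to a floor $m\in(0,1)$ it is $2-m$. We also characterize the transformations of budgets that hurt the school under no joint distribution. Ceilings on effort are among them.
\end{titlepage}

\section{Introduction}

A test score reflects how skilled a student is and how much effort the student could afford. \citet{BCHJL23} model this by giving each student a private skill and a private budget on effort. A school commits to a probability of admission for each score. It gains from admitting students whose skill is above a threshold and loses from admitting the others. For two skill levels, they find the optimal mechanism and show that a uniform subsidy, which adds a constant to every budget, can only help the school.

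This paper asks whether that conclusion survives when the subsidy is aimed at the disadvantaged. Consider a city or a foundation that can verify need and pays more to students with smaller budgets. The school knows the program's rules but does not see individual awards. Such a program lowers no budget and narrows the differences among budgets. Unequal budgets are the only obstacle to perfect screening in this model, so one might expect the school to benefit.

An example shows that it may not. Let both skill levels be close to $1$, so that score and effort nearly coincide. There is a unit mass of high-skill students with budget $1/2$, a unit mass of low-skill students with budget near $0$, and a mass $1/2$ of low-skill students with budget $1$. The school gains $1$ per high-skill admit and loses $1$ per low-skill admit. It can admit with certainty at score $1/2$, and with probability about $1/2$ at a tiny score just beyond the reach of the poorest students. The advantaged low-skill students settle for the second option, and the school earns about $3/4$. Now top every budget up to $1/2$. Almost any option cheap enough to divert the advantaged low-skill students is now open to the newly subsidized ones too, and the school's optimal utility drops to about $1/2$.

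In this example the subsidy happens to reach only low-skill students. That feature is not needed: losses as large as any arise when skill and budget are independent. What matters is that the school uses the \emph{gaps} between budgets to make imitation costly, and means testing shrinks those gaps.

We measure the effect by the \emph{price} of a policy. This is the worst-case ratio of the school's optimal utility before the policy to its optimal utility after it. The worst case is over all finitely supported joint distributions, with any number of skills and budgets. Call a subsidy \emph{progressive} if, as a fraction of the budget, it is nonincreasing in the budget. We prove three results.

\begin{enumerate}
\item A progressive subsidy that is withdrawn at rate at most $t\le1$ has price at most $1+t$. Linear phase-outs approach this bound with two skill levels that are independent of budgets. At any rate $t>1$, linear phase-outs have arbitrarily large price (Theorem~\ref{thm:main}).
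\item If the withdrawal rate is a single-peaked function of the budget with values in $[0,1]$, the price is given by an explicit formula (Theorem~\ref{thm:exact}). A floor at $m\in(0,1)$ has price $2-m$, so the example above is a worst case for its policy.
\item We characterize all maps from old budgets to new budgets that have price $1$ (Theorem~\ref{thm:harmless}). Uniform subsidies, proportional subsidies, and ceilings on effort qualify. A subsidy that never hurts the school must pay the advantaged at least as much as the disadvantaged, up to the point where budgets stop binding.
\end{enumerate}

The upper bounds do not rely on a description of optimal mechanisms. We write an arbitrary mechanism for the old population as a weighted sum of mechanisms for the new one, with total weight at most $1+t$. In this sum no high-skill type gets less than before, and no low-skill type gets more.

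\paragraph*{Related Works}
The closest result is Proposition~4.3 of \citet{BCHJL23}, which treats uniform subsidies with two skill levels. It is a special case of both Theorem~\ref{thm:main} and Theorem~\ref{thm:harmless}. The menus in our examples are discrete versions of their one-jump slanted stairs, and our Lemma~\ref{lem:ramp} adapts their Lemmas~3.8 and~3.9 to many skills.

Adverse effects of aid are known in other models. In strategic classification, \citet{HIV19} show that subsidizing a disadvantaged group can benefit the learner while making both groups of candidates worse off. Here the loss falls on the principal. In a matching market, \citet{Huang26} shows that introducing a scholarship can worsen the set of students a school receives. \citet{ER06} study how unequal wealth garbles the signals that lobbyists send to a government, and find that, broadly, poorer and more unequal economies misallocate more. \citet{Spiganti23} gives a competitive screening model in which inequality can improve efficiency in a poor economy. Our focus is on tight worst-case guarantees for a principal who commits to a randomized mechanism.

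Mechanism design with private monetary budgets is studied by \citet{CG00}, \citet{CGK13}, and \citet{DW17}, and the value of randomization against score manipulation by \citet{BG20}.

Three ideas below have precedents elsewhere. Increasing maps $\phi$ with $\phi(b)/b$ decreasing are the classical inequality-reducing transformations of income \citep{Fellman76,Jakobsson76}. Moving score cutoffs through such a map, as in Lemma~\ref{lem:afford}, is in the spirit of the comparison of experiments of \citet{Lehmann88}. Lemma~\ref{lem:index} is an elementary, deterministic relative of the running-maximum representation of \citet{BEK04}. All proofs are self-contained.

\section{Setting and Basic Tools}

We use the correlated model of \citet{BCHJL23}, with any number of skills. A \emph{game} $\G$ consists of a threshold $\tau>0$ and a finitely supported distribution over types $(s,b)$, with skill $s>0$ and budget $b\in(0,1]$. A type is \emph{high} if $s>\tau$ and \emph{low} if $s<\tau$. Producing a score, or \emph{quality}, $q$ takes effort $q/s$. A type can therefore \emph{afford} $q$ exactly when $q$ is at most its \emph{cap} $sb$.

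A \emph{menu} $y$ is a finite set of options $(q,x)\in[0,\infty)\times[0,1]$, at least one of which has $q=0$. The \emph{allocation} $x$ is a probability of admission. Each type chooses an affordable option that maximizes its utility $x-q/s$. As in \citet[Definition~3.7]{BCHJL23}, ties go to the smallest quality. If $x(s,b)$ is the allocation chosen, the principal's utility and optimal utility are
\[
V(\G,y)=\mathbf{E}\big[(s-\tau)\,x(s,b)\big],\qquad \OPT(\G)=\sup_y V(\G,y).
\]
Finite menus lose no generality, since unchosen options of positive quality can be deleted. We take a supremum because the principal may want to place an option just above a cap. If there is no high type then $\OPT(\G)=0$. Otherwise $\OPT(\G)>0$, as the menu $\{(0,0),(q,q/\tau)\}$ shows for small $q>0$.

\paragraph*{Budget Policies}
A \emph{policy} is a map $\phi:(0,1]\to(0,\infty)$. The game $\G^\phi$ replaces each type $(s,b)$ by $(s,\phi(b))$. The principal still observes only quality, and agents still bear the full cost of effort. New budgets may exceed $1$. Such a budget is equivalent to budget $1$, because effort above $1$ gives negative utility. We write $d(b)=\phi(b)-b$ and adopt the convention $\phi(0)=0$.

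\begin{definition}
The \emph{price} of a policy is $\price(\phi)=\sup_{\G}\OPT(\G)/\OPT(\G^\phi)$, taken over games that have a high type. The policy is \emph{harmless} if its price is $1$.
\end{definition}

\noindent Games with only high types show that the price is always at least $1$.

\begin{definition}
A policy is a \emph{subsidy} if $d\ge0$. It is \emph{progressive} if $\phi(b)/b$, or equivalently $d(b)/b$, is nonincreasing. It has \emph{withdrawal rate at most $t$} if $d(a)-d(c)\le t(c-a)$ whenever $0<a<c\le1$.
\end{definition}

\noindent Any subsidy with $d$ nonincreasing is progressive. A policy has withdrawal rate at most $1$ exactly when $\phi$ is nondecreasing. The basic example is the \emph{linear phase-out} $d(b)=t\max\{m-b,0\}$ with $m\in(0,1)$. For $t=1$ this is the \emph{floor} $\phi(b)=\max\{b,m\}$.

\subsection{A Relaxed Objective}\label{s:relax}

In all upper bounds on the price we rescale skill and quality so that $\tau=1$. Define $R(\G,y)$ like $V(\G,y)$, except that each high type is credited with the largest allocation it can afford, whether or not it would choose it. Low types still best respond. Clearly $R\ge V$.

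Call a menu $\{(z_j,y_j)\}_{j=0}^N$ \emph{steep} if $0=z_0<\dots<z_N\le1$ and $y_j-y_{j-1}\ge z_j-z_{j-1}$ for all $j\geq 1$.

\begin{lemma}[Relaxation]\label{lem:ramp}
For every game, with budgets above $1$ allowed, and every menu $y$, some steep menu $\bar y$ has $V(\G,\bar y)\ge R(\G,y)$. Hence $R(\G,y)\le\OPT(\G)$, and $\OPT(\G)$ is the supremum of $V$ over steep menus.
\end{lemma}
\begin{proof}
Let
\[
Y(q)=\max\{x+q-q' : (q',x)\in y,\ q'\le q\},\qquad c=\min\{q'+1-x:(q',x)\in y\}.
\]
Then $c\in[0,1]$, $Y\le1$ on $[0,c]$, $Y(c)=1$, and $Y(q)-q$ is nondecreasing. Let $\bar y$ consist of the options $(q,Y(q))$, where $q$ ranges over $c$ and over all old qualities and all caps that are at most $c$. This menu is steep. A high type strictly prefers larger options in a steep menu, so it receives $Y(\min\{sb,c\})$. That is at least every allocation it could afford in $y$.

For a low type, each new option either is an old option or is strictly worse than an old option of smaller quality. Let $(q,x)$ be its old choice. If $q>c$ then $(c,1)$ is strictly better than $(q,x)$. If $q\le c$ and $Y(q)>x$ then $(q,Y(q))$ is strictly better. In either case some affordable old option is strictly better too, which is impossible. So $(q,x)$ belongs to $\bar y$ and is still chosen.
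\end{proof}

The next lemma says that moving an option from quality $z$ to quality $\phi(z)$ changes affordability only in the principal's favor.

\begin{lemma}[Affordability]\label{lem:afford}
Let $\phi$ be nondecreasing and progressive, let $z\in[0,1]$, and let $b\in(0,1]$. If $s>1$ and $z\le sb$, then $\phi(z)\le s\phi(b)$. If $s<1$ and $z>sb$, then $\phi(z)>s\phi(b)$.
\end{lemma}
\begin{proof}
The two assumptions on $\phi$ give $\min\{1,z/b\}\,\phi(b)\le\phi(z)\le\max\{1,z/b\}\,\phi(b)$.
\end{proof}

\subsection{How a Subsidy Can Hurt}\label{s:hurt}

Our examples use a different scale, with two skills $1$ and $r>1$ and threshold $\tau=(1+r)/2$. We give the types weights proportional to their probabilities. Up to a constant factor, which we drop, $V$ is then the weighted allocation of the high types minus that of the low types. The following lemma is proved in Appendix~\ref{a:small}.

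\begin{lemma}[Small games]\label{lem:small}
Consider such a game with a single high type, of weight $1$ and cap $C$.
\begin{enumerate}
\item[(a)] Suppose there is one low type, of weight $1$ and cap $A$. If $A<C\le r$, then $\OPT=1$. If $C\le\min\{A,1\}$, then $\OPT=C$.
\item[(b)] Suppose $C\le1$ and there are two low types: one of weight $1$ and cap $A<C$, and one of weight $L\le1$ and cap at least $C$. Then $\OPT=\max\{C,\ 1-L(1-C+A)\}$.
\end{enumerate}
\end{lemma}

In part (b), the second term grows with the gap $C-A$. To express what is lost when a policy shrinks the gap, take $0<a\le c\le1$ with $\phi(c)-\phi(a)<1$ and define
\begin{equation}\label{eq:P}
P(a,c)=1+\frac{\big(1-\phi(c)\big)\big(d(a)-d(c)\big)}{\phi(c)\big(1-\phi(c)+\phi(a)\big)}.
\end{equation}
Write $\Delta=c-a$, $\Delta'=\phi(c)-\phi(a)$, and $\kappa=(1-\Delta)/(1-\Delta')$. Since $1-\kappa=(d(a)-d(c))/(1-\Delta')$, we also have
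\begin{equation}\label{eq:P2}
P(a,c)=\frac{1-\kappa\,(1-\phi(c))}{\phi(c)}=\frac{\Delta+\kappa\,\phi(a)}{\phi(c)}.
\end{equation}

\begin{proposition}\label{prop:lower}
For any policy, if $0<a<c\le 1$ and $\phi(a)\le\phi(c)<\min\{1,\phi(1)\}$, then $\price(\phi)\ge P(a,c)$. Games with two skills and three types witness this bound.
\end{proposition}
\begin{proof}
Note that $c<1$. Take a high type with budget $c$ and weight $1$, a low type with budget $a$ and weight $1$, and a low type with budget $1$ and weight $L=(1-\phi(c))/(1-\Delta')\in(0,1)$. For $r$ close to $1$, Lemma~\ref{lem:small}(b) applies before and after the policy. As $r\downarrow1$,
\[
\lim\OPT(\G)\ge1-L(1-\Delta)=1-\kappa(1-\phi(c)),\qquad \lim\OPT(\G^\phi)=\phi(c).
\]
Now apply \eqref{eq:P2}.
\end{proof}

\section{The Price of Means Testing}

This section bounds the price of progressive subsidies. The first theorem gives the worst case for each withdrawal rate.

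\begin{theorem}[Main Result]\label{thm:main}
Let $t\ge0$.
\begin{enumerate}
\item If $t\le1$ and $\phi$ is a progressive subsidy with withdrawal rate at most $t$, then every game satisfies
\[
\OPT(\G^\phi)\ \ge\ \frac{\OPT(\G)}{1+t}.
\]
\item If $0<t\le1$ and $\epsilon>0$, there are a linear phase-out $\phi$ of rate $t$ and a game with two skills, in which skill and budget are independent, such that $\OPT(\G)/\OPT(\G^\phi)\ge1+t-\epsilon$.
\item If $t>1$, the linear phase-out with parameters $t$ and $m$ has price at least $1/m$.
\end{enumerate}
\end{theorem}

The second theorem finds the price of an individual schedule. Call a subsidy \emph{single-peaked} if $d(a)-d(c)=\int_a^c\rho$ for all $0<a<c\le1$, where $\rho:(0,1]\to[0,1]$ is quasiconcave. This class contains floors, linear phase-outs of rate at most $1$, and schedules that pay a constant amount up to some budget and then phase out linearly at rate at most $1$.

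\begin{theorem}[Exact Price]\label{thm:exact}
Every single-peaked subsidy has
\[
\price(\phi)=\sup_{0<a\le c\le1}P(a,c).
\]
\end{theorem}

\begin{corollary}\label{cor:floor}
The floor at $m\in(0,1)$ has price $2-m$.
\end{corollary}
\begin{proof}
For $a\le c\le m$ we have $P(a,c)=1+(1-m)(c-a)/m$, whose supremum is $2-m$. For $a<m\le c$, $P(a,c)$ decreases in $c$. For $a\ge m$ it equals $1$.
\end{proof}

\subsection{Discussion of Theorems~\ref{thm:main} and~\ref{thm:exact}}

The worst-case price rises linearly from $1$ to $2$ as the withdrawal rate goes from $0$ to $1$, and then becomes infinite. The two regimes have different causes. Up to rate $1$, a progressive subsidy never lets a low type overtake a high type in cap. It only makes some imitation cheaper. Beyond rate $1$ it reverses the order of budgets, so a low type can reach scores that used to identify a high type.

For single-peaked subsidies, Theorem~\ref{thm:exact} and Proposition~\ref{prop:lower} show that the three-type example is already the worst case. Additional skills and budgets cannot increase the loss.

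The loss depends on awards being confidential. Suppose the principal observed the amount $d(b)$ and could offer a different menu for each amount. Each group would then have received a uniform subsidy. Applying Theorem~\ref{thm:main} with $t=0$ to each group shows that no subsidy could hurt.

All of these statements concern the principal's objective. We make no claim about the agents' utilities.

\subsection{The Proof of Theorem~\ref{thm:main}}\label{s:proof}

Parts 2 and 3 are proved in Appendix~\ref{a:tight}. For part 1, set $\tau=1$ and fix a nondecreasing progressive subsidy $\phi$, a game $\G$, and a steep menu $y=\{(z_j,y_j)\}_{j=0}^N$. By Lemma~\ref{lem:ramp} it suffices to bound $V(\G,y)$. If $N=0$, the menu has the same value in $\G$ and $\G^\phi$, so assume $N\ge1$. Write $\phi_j=\phi(z_j)$ and $H=y_N-y_0\in(0,1]$, and for $1\le j\le N$ let
\[
\delta_j=z_j-z_{j-1},\qquad \delta'_j=\phi_j-\phi_{j-1}.
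\]

The obvious plan is to move option $j$ from quality $z_j$ to quality $\phi_j$. This fails when $\delta'_j<\delta_j$, because low types may then climb to larger options. We proceed in three steps instead. First, we describe a family of menus, linear in a vector $g\in\mathbb{R}^N$, in which low types do not climb. Second, we write $y$ as a combination of members of this family with total weight at most $1$, ignoring the requirement that allocations be at most $1$. Third, we restore that requirement at an extra weight of at most $t$.

For $1\le i\le j\le N$ define
\[
\theta_j=\min_{0\le l<j}\frac{y_j-y_l}{z_j-z_l},\qquad
\sigma_{ij}=\max_{i\le l\le j}\theta_l,\qquad
F_j(g)=\sum_{i=1}^j\sigma_{ij}\,g_i,
\]
and let $F_0(g)=0$. Steepness gives $\theta_j\ge1$. For $g\ge0$, the sequence $F_j(g)$ is nondecreasing in $j$. Let $p(j)$ be the largest $p\in\{1,\dots,j-1\}$ with $\theta_p>\theta_j$, or $0$ if there is none.

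\begin{lemma}[Index representation]\label{lem:index}
The following hold.
\begin{enumerate}
\item[(a)] In $y$, a type with skill $s$ chooses the largest affordable $j\ge1$ with $\theta_j>1/s$, or option $0$ if there is none.
\item[(b)] For all $g$ and all $j\ge1$, $F_j(g)-F_{p(j)}(g)=\theta_j\sum_{p(j)<i\le j}g_i$.
\item[(c)] For all $j$, $F_j(\delta)=y_j-y_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The inequality $\theta_j>1/s$ says that option $j$ is strictly better than all earlier options. The first maximizer of a finite sequence is its last strict record.

(b) Let $p=p(j)$. Then $\sigma_{ij}=\sigma_{ip}$ for $i\le p$, and $\sigma_{ij}=\theta_j$ for $p<i\le j$.

(c) Apply (a) to an agent of skill $1/\theta_j$ who is restricted to options $0,\dots,j-1$. It shows that $p=p(j)$ maximizes $y_l-\theta_jz_l$ over $l<j$. By the definition of $\theta_j$, this maximum equals $y_j-\theta_jz_j$. Thus $y_j-y_p=\theta_j(z_j-z_p)$, and (c) follows from (b) by induction on $j$.
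\end{proof}

For $1\le k\le N$ define the vector
\[
\gamma^k=(0,\dots,0,\ \phi_k,\ \delta'_{k+1},\dots,\delta'_N),
\]
with $\phi_k$ in position $k$. For $j\ge k$ its first $j$ coordinates sum to $\phi_j$. The \emph{height} of a vector $g$ is $h(g)=F_N(g)$. Height is linear in $g$, and $h(\delta)=H$.

\begin{definition}
A vector $g$ is \emph{usable} if $h(g)\le H$ and $0\le g\le\gamma^k$ coordinatewise for some $k$. A \emph{decomposition of weight $w$} expresses $\delta$ as a finite nonnegative combination of usable vectors, with coefficients that sum to $w$.
\end{definition}

\begin{lemma}[Transfer]\label{lem:transfer}
If $w\ge1$ and there is a decomposition of weight at most $w$, then $V(\G,y)\le w\cdot\OPT(\G^\phi)$.
\end{lemma}
\begin{proof}
The zero vector is usable, so we may write $\delta=\sum_lw_lg^l$ with $\sum_lw_l=w$. For a usable $g$, let $y^g$ be the menu with options
\[
(\phi_j,\ y^g_j),\qquad y^g_j=y_0/w+F_j(g),\qquad j=0,\dots,N.
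\]
Its allocations are nondecreasing in $j$ and at most $y_0+H\le1$. By Lemma~\ref{lem:index}(c),
\begin{equation}\label{eq:sum}
\sum_lw_l\,y^{g^l}_j=y_j\qquad\text{for every }j.
\end{equation}

We claim that for every $j\ge1$ there is an $i<j$ with
\begin{equation}\label{eq:witness}
y^g_j-y^g_i\le\theta_j(\phi_j-\phi_i).
\end{equation}
Let $g\le\gamma^k$ and use Lemma~\ref{lem:index}(b). If $p(j)\ge k$, the sum there is at most $\phi_j-\phi_{p(j)}$, so $i=p(j)$ works. If $p(j)<k$, then $F_{p(j)}(g)=0$ and the sum is at most $\phi_j$, so $i=0$ works.

Consider a type $(s,b)$ that chooses option $j^*$ of $y$ in $\G$. If it is high, it can afford $\phi_{j^*}$ in $\G^\phi$ by Lemma~\ref{lem:afford}. So $R(\G^\phi,y^g)$ credits it with at least $y^g_{j^*}$.

If it is low, let $j$ be the least index of a best affordable option of $y^g$ in $\G^\phi$. This is the option it chooses. Suppose $j\ge1$. Then option $j$ is strictly better than every earlier one, so \eqref{eq:witness} forces $\theta_j>1/s$. Also $z_j\le sb$ by Lemma~\ref{lem:afford}. Lemma~\ref{lem:index}(a) now gives $j\le j^*$, which is trivially true if $j=0$. So the type receives at most $y^g_{j^*}$.

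Summing over types and using \eqref{eq:sum}, we get $V(\G,y)\le\sum_lw_lR(\G^\phi,y^{g^l})$. By Lemma~\ref{lem:ramp} this is at most $w\cdot\OPT(\G^\phi)$.
\end{proof}

Let $v_0=0$, and let $v_k=z_k/\phi_k$ and $\nu_k=v_k-v_{k-1}$ for $k\ge1$. We have $\nu_k\ge0$ because $\phi$ is progressive, and $\sum_k\nu_k=v_N\le1$ because $\phi$ is a subsidy. Also $\nu_1>0$.

\begin{lemma}[Averaging]\label{lem:avg}
We have $\delta=\sum_{k=1}^N\nu_k\gamma^k$, and $h(\gamma^k)$ is nonincreasing in $k$.
\end{lemma}
\begin{proof}
Coordinate $j$ of the sum is $v_{j-1}\delta'_j+\nu_j\phi_j=v_j\phi_j-v_{j-1}\phi_{j-1}=\delta_j$. For the heights, $h(\gamma^k)-h(\gamma^{k+1})=(\sigma_{kN}-\sigma_{k+1,N})\,\phi_k\ge0$.
\end{proof}

Call $\gamma^k$ \emph{tall} if $h(\gamma^k)>H$. The tall vectors are $\gamma^1,\dots,\gamma^K$ for some $K$, and the others are usable. If $K=0$, Lemma~\ref{lem:avg} is already a decomposition of weight at most $1$. From now on assume $K\ge1$. Then $v_K<1$, because $v_KH<\sum_{k\le K}\nu_kh(\gamma^k)\le H$.

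Call $\mu$ a \emph{filler} if $\mu_j=0$ for $j\le K$ and $0\le\mu_j\le\delta'_j$ for $j>K$. A filler is coordinatewise below every tall vector, so it can be mixed into any of them.

\begin{lemma}[Dilution]\label{lem:dilute}
Suppose that
\[
\delta=\sum_{k\le K}\nu_k\gamma^k+(\alpha-v_K)\,\mu+\sum_l\beta_l\,g^l,
\]
where $\alpha\ge v_K$, $\mu$ is a filler, the $\beta_l$ are nonnegative, and the $g^l$ are usable. If
\begin{equation}\label{eq:room}
\alpha H+\sum_l\beta_l\,h(g^l)\ge H,
\end{equation}
then there is a decomposition of weight $\alpha+\sum_l\beta_l$.
\end{lemma}
\begin{proof}
Taking heights and using \eqref{eq:room} gives
\[
\sum_{k\le K}\nu_k\big(h(\gamma^k)-H\big)\le(\alpha-v_K)\big(H-h(\mu)\big).
\]
The left side is positive, so $h(\mu)<H$ and $\mu$ is usable. For $k\le K$ let $\eta_k=\nu_k(h(\gamma^k)-H)/(H-h(\mu))$. Then $\sum_k\eta_k\le\alpha-v_K$. When $\nu_k>0$, the vector $(\nu_k\gamma^k+\eta_k\mu)/(\nu_k+\eta_k)$ is at most $\gamma^k$ and has height exactly $H$, so it is usable. Give it weight $\nu_k+\eta_k$, give $\mu$ the weight $\alpha-v_K-\sum_k\eta_k$, and keep the terms $\beta_lg^l$.
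\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Write $v=v_K$ and $\xi=\sum_{k>K}\nu_k\gamma^k\ge0$. Then $\xi_j=0$ for $j\le K$, and $\xi_j=\delta_j-v\delta'_j$ for $j>K$ by Lemma~\ref{lem:avg}. The bound on the withdrawal rate gives $(1-t)\delta_j\le\delta'_j$ for $j>K$. Hence $(1-t)\xi_j\le(1-v(1-t))\,\delta'_j$. Set
\[
\mu=\frac{1-t}{1-v(1-t)}\,\xi,\qquad \lambda=\frac{t}{1-v(1-t)}.
\]
Then $\mu$ is a filler and $\xi=(1-v)\mu+\lambda\xi$. Therefore
\[
\delta=\sum_{k\le K}\nu_k\gamma^k+(1-v)\,\mu+\sum_{k>K}\lambda\nu_k\,\gamma^k.
\]
Lemma~\ref{lem:dilute} applies with $\alpha=1$, for which \eqref{eq:room} is immediate. It gives a decomposition of weight
\[
1+\lambda(v_N-v)\le1+\frac{t(1-v)}{1-v+tv}\le1+t.
\]
Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:exact}}

A single-peaked subsidy is nondecreasing and progressive. It satisfies $\phi(c)-\phi(a)\le c-a<1$, so $P$ is defined for all $0<a\le c\le1$. Let $w=\sup P\ge1$. If $P(a,c)>1$, then $a<c$ and $\phi(c)<1\le\phi(1)$, so Proposition~\ref{prop:lower} applies. Thus $w\le\price(\phi)$, and $w$ is finite by Theorem~\ref{thm:main}.

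For the reverse inequality, keep the notation of Section~\ref{s:proof}. It suffices to find a decomposition of weight at most $w$ when $K\ge1$.

\paragraph*{Choosing the weights}
For $j\ge K$ let
\[
W_j=\frac{z_j-z_K+\alpha\phi_K}{\phi_j},
\]
where $\alpha$ is the largest number in $[v_K,1]$ for which all $W_j\le w$. Such a number exists, since $\alpha=v_K$ gives $W_j=v_j\le1$. We have $W_K=\alpha$, and for $j>K$,
\begin{equation}\label{eq:W}
\phi_j(W_j-W_{j-1})=\delta_j-W_{j-1}\delta'_j,\qquad
\phi_{j-1}(W_j-W_{j-1})=\delta_j-W_j\delta'_j.
\end{equation}
Let $J$ be the largest index with $W_K\le\dots\le W_J$. We claim that
\begin{equation}\label{eq:tail}
\delta_j\le W_J\,\delta'_j\qquad\text{for all }j>J.
\end{equation}

Assume $J<N$. For $j\ge2$ we have $\delta'_j=(1-\rho_j)\delta_j$, where $\rho_j\in[0,1]$ is the average of $\rho$ on $[z_{j-1},z_j]$. These averages satisfy $\rho_j\ge\min\{\rho_i,\rho_l\}$ for $i<j<l$. Indeed, by quasiconcavity, each value of $\rho$ in the middle interval is an upper bound for $\rho$ on one of the two outer intervals.

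The first identity in \eqref{eq:W} gives $\delta_{J+1}<W_J\delta'_{J+1}$. Hence $W_J>1\ge\alpha$, and so $J>K$. The second identity then gives $\delta_J\ge W_J\delta'_J$. Together these say that $\rho_{J+1}<1-1/W_J\le\rho_J$. It follows that $\rho_j\le\rho_{J+1}$ for all $j>J$, which proves \eqref{eq:tail}.

Summing \eqref{eq:tail} shows that $W_j\le W_J$ for all $j>J$, so $W_J=\max_jW_j$. By the maximality of $\alpha$, either $\alpha=1$ or $W_J=w$.

\paragraph*{Building the decomposition}
Let $\mu$ be the filler with $\mu_j=\delta'_j$ for $j>K$. For $K<k\le J$ let $\beta_k=W_k-W_{k-1}\ge0$ and $g^k=\gamma^k$. Consider the vector
\[
\sum_{k\le K}\nu_k\gamma^k+(\alpha-v_K)\,\mu+\sum_{K<k\le J}\beta_k\,g^k.
\]
For $j\le K$, its $j$th coordinate is $\delta_j$ by Lemma~\ref{lem:avg}. For $K<j\le J$ it is $W_{j-1}\delta'_j+\beta_j\phi_j=\delta_j$ by \eqref{eq:W}. For $j>J$ it is $W_J\delta'_j\ge\delta_j$, of which the tall vectors contribute $v_K\delta'_j\le\delta_j$. So for each $j>J$ we can multiply the $j$th coordinates of $\mu$ and of all the $g^k$ by a common factor in $[0,1]$ to make the sum exactly $\delta$. Afterwards $\mu$ is still a filler and each $g^k$ is still usable.

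It remains to check \eqref{eq:room}, which is immediate if $\alpha=1$. Otherwise $W_J=w\ge P(z_K,z_J)$. Let $\Delta,\Delta',\kappa$ be as in \eqref{eq:P2} for the pair $(z_K,z_J)$. Since $W_J=(\Delta+\alpha\phi_K)/\phi_J$, we get $\alpha\ge\kappa$. The first $J$ coordinates of each $g^k$ sum to $\phi_J$ and every $\sigma_{iN}$ is at least $1$, so $h(g^k)\ge\phi_J\ge H\phi_J$. Therefore
\[
\alpha H+\sum_k\beta_kh(g^k)\ \ge\ H\big(\alpha+(W_J-\alpha)\phi_J\big)\ =\ H\big(\Delta+\alpha(1-\Delta')\big)\ \ge\ H.
\]
Lemma~\ref{lem:dilute} gives a decomposition of weight $W_J\le w$, and Lemma~\ref{lem:transfer} completes the proof.\qed

\medskip
We do not know whether the formula of Theorem~\ref{thm:exact} holds when the withdrawal rate has several peaks.

\section{Policies That Never Hurt}

This section considers arbitrary policies, including those that lower some budgets. Budgets above $1$ are equivalent to budget $1$, so we may replace $\phi$ by $\min\{\phi,1\}$.

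\begin{theorem}\label{thm:harmless}
A policy $\phi:(0,1]\to(0,1]$ is harmless if and only if
\begin{enumerate}
\item[(i)] $\phi$ is nondecreasing;
\item[(ii)] $\phi(b)/b$ is nonincreasing; and
\item[(iii)] $\phi(b)-b$ is nonnegative and nondecreasing on $\{b:\phi(b)<\phi(1)\}$.
\end{enumerate}
A policy that is not harmless strictly lowers $\OPT$ in some game with two skills and at most three types, in which skill and budget may be correlated.
\end{theorem}
\begin{proof}
Assume (i)--(iii) and set $\tau=1$. Given a steep menu $y=\{(z_j,y_j)\}$, let $y'=\{(\phi(z_j),y_j)\}$. Consider a type $(s,b)$ that chooses option $j^*$ of $y$ in $\G$. If it is high, it can afford option $j^*$ of $y'$ in $\G^\phi$, by Lemma~\ref{lem:afford}.

Suppose it is low and can afford an option $j>j^*$ of $y'$. Then $z_j\le sb$ by Lemma~\ref{lem:afford}, and $\phi(z_j)\le s\phi(b)<\phi(1)$. The optimality of $j^*$ and condition (iii) give
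\[
s(y_j-y_{j^*})\le z_j-z_{j^*}\le\phi(z_j)-\phi(z_{j^*}),
\]
where the case $j^*=0$ uses nonnegativity in (iii). So the type does not choose $j$, and it receives at most $y_{j^*}$. Hence $R(\G^\phi,y')\ge V(\G,y)$, and $\phi$ is harmless by Lemma~\ref{lem:ramp}.

For the converse we use the games of Section~\ref{s:hurt}. The first three cases apply Lemma~\ref{lem:small}(a).

Suppose (i) fails, so $\phi(a)>\phi(c)$ for some $a<c$. Give the high type budget $c$ and the low type budget $a$, and choose $r>1$ with $r\phi(c)<\phi(a)$. Then $\OPT$ falls from $1$ to $r\phi(c)<1$.

Suppose (ii) fails, so $c/a<r<\phi(c)/\phi(a)$ for some $a<c$ and some $r$. Give the high type budget $a$ and the low type budget $c$. Then $\OPT$ falls from $1$ to $r\phi(a)<1$.

Suppose $\phi(c)<\phi(1)$ and $\phi(c)<c$. Give the high type budget $c$ and the low type budget $1$, and take $r$ close to $1$. Then $\OPT$ falls from $rc$ to $r\phi(c)$.

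Finally, suppose (i) holds and $d(a)>d(c)$ for some $a<c$ with $\phi(c)<\phi(1)$. Then $P(a,c)>1$ and Proposition~\ref{prop:lower} applies.
\end{proof}

The conditions hold for $\phi(b)=\min\{m,\ \lambda b+d_0\}$ whenever $m\in(0,1]$, $\lambda\ge1$, and $d_0\ge0$. In particular, the two simplest ways to equalize budgets behave differently. The ceiling $\min\{b,m\}$ never hurts the principal, while the floor $\max\{b,m\}$ can cost a factor of $2-m$. A funder who wants to guarantee a minimum budget, without risk to the school, must pay at least as much as a uniform subsidy wherever budgets still bind.

\begin{corollary}
Let $m\in(0,1]$. If a harmless subsidy satisfies $\phi(b)\ge m$ for all $b\in(0,1]$, then $\phi(b)\ge\min\{1,\ b+m\}$ for all $b\in(0,1]$.
\end{corollary}
\begin{proof}
The truncated policy $\min\{\phi,1\}$ takes the value $1$ at $b=1$. If $\phi(b)<1$, conditions (i) and (iii) give $d(b)\ge d(a)\ge m-a$ for every $a\in(0,b]$. Let $a\downarrow0$.
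\end{proof}

\appendix
\section{Deferred Proofs}

This appendix uses the scale of Section~\ref{s:hurt}. A low type has skill $1$, so its allocation equals its utility plus its chosen quality. In particular its allocation is at least its utility.

\subsection{Proof of Lemma~\ref{lem:small}}\label{a:small}

If $C\le1$, the menu $\{(0,0),(C,C)\}$ has value $C$, because the high type takes the second option and low types take the first.

(a) If $A<C\le r$, choose $q\in(A,C)$. The menu $\{(0,0),(q,1)\}$ has value $1$, which is the maximum possible. Suppose instead that $C\le\min\{A,1\}$, and that the high type receives $x$ in some menu. The low type can afford the same option, so its utility is at least $x-C$. The value is therefore at most $C$.

(b) Call the low type of weight $1$ \emph{poor} and the other \emph{rich}. For $A'\in(A,C)$, offer
\[
\{(0,0),\ (A',\,1-C+A'),\ (C,1)\}.
\]
The high type takes the last option and the poor type takes the first. The rich type is indifferent between the last two, so it receives at most $1-C+A'$. Letting $A'\downarrow A$ gives $\OPT\ge1-L(1-C+A)$.

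Conversely, fix a menu. Let $x$ be the high type's allocation and let $u\ge x-C$ be the rich type's utility. If the rich type chooses a quality of at most $A$, the poor type also has utility at least $u$, and the value is at most $x-u\le C$. Otherwise the rich type receives at least $u+A$, and the value is at most
\[
x-L(x-C+A)\le1-L(1-C+A).
\]
This proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:main}, Parts 2 and 3}\label{a:tight}

\paragraph*{Part 2}
Let $0<m\le1/4$ and let $\phi$ be the linear phase-out with parameters $t$ and $m$. Set $a=m^2$, $\pi=tm$, and $n=\lceil1/m^2\rceil$. Choose $m<c_1<\dots<c_n<m+m^2$. Then choose $r\in(1,2)$ so that $rm<c_1$, $rc_i<c_{i+1}$ for $i<n$, and $rc_n<m+m^2$.

The two skills are equally likely. Independently of skill, the budget is $a$ with probability $\pi$ and is $c_i$ with probability $(1-\pi)/n$ for each $i$. We scale weights so that each skill has total weight $1$. Call the types with original budget $a$ \emph{poor} and the others \emph{rich}.

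Before the subsidy, offer $\{(0,0),\ (ra,\,1-m+ra),\ (m,1)\}$. The poor low type takes the first option. The poor high type and the rich low types take the second. The rich high types take the third. Hence
\[
\OPT(\G)\ \ge\ \pi(1-m+ra)+(1-\pi)(m-ra)\ =\ \pi+(1-2\pi)(m-ra)\ \ge\ (1+t)m-4m^2.
\]

After the subsidy, the poor types have budget $A=\phi(a)\in[\pi,m]$ and the rich types are unchanged. Fix any menu. Let $u_0$ be the utility of the poor low type, let $u_i$ be that of the low type with budget $c_i$, and set $u_{n+1}=1$. Then $0\le u_0\le u_1\le\dots\le u_{n+1}$. Put $D=u_1-u_0\in[0,1]$. The allocations satisfy the following bounds.
\begin{itemize}
\item The high type with budget $c_i$ receives at most $u_{i+1}+m+m^2$. For $i<n$ this holds because the low type with budget $c_{i+1}$ can afford its option. For $i=n$ it is trivial.
\item The poor high type receives at most $u_1+rA\le u_1+2m$, because $rA<c_1$.
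\item The poor low type receives at least $u_0$.
\item The low type with budget $c_i$ receives at least $u_i+AD$. This is clear if $D=0$. If $D>0$, then $u_i>u_0$, so its chosen quality exceeds $A\ge AD$.
\end{itemize}
The differences $u_{i+1}-u_i$ sum to at most $1$. The value of the menu is therefore at most
\[
\pi(D+2m)+(1-\pi)\Big(\frac1n+m+m^2-AD\Big)\ \le\ m+4m^2+\big(\pi-(1-\pi)A\big)D\ \le\ m+5m^2,
\]
where the last step uses $\pi-(1-\pi)A\le\pi^2\le m^2$. Thus
\[
\frac{\OPT(\G)}{\OPT(\G^\phi)}\ \ge\ \frac{1+t-4m}{1+5m},
\]
which tends to $1+t$ as $m\downarrow0$.

\paragraph*{Part 3}
For $t>1$ we have $\phi(m/2)>m=\phi(m)$. Take a high type with budget $m$ and a low type with budget $m/2$, each of weight $1$. Choose $r>1$ with $rm\le\min\{1,\phi(m/2)\}$. By Lemma~\ref{lem:small}(a), $\OPT$ falls from $1$ to $rm$. Letting $r\downarrow1$ shows that the price is at least $1/m$.\qed

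\end{document}
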